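# Exact Convergence Conditions for the Modal Decomposition of Stable Quadratic-Bilinear Descriptor Systems under Small Multi-sine Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Li expanded the response of a networked dynamic system (NDS) with quadratic-bilinear descriptor subsystems into transient and steady-state modes. Their expansion is formal, requires eigenvalue separation, and omits polynomial factors in time that a single sinusoid can already produce. This paper restores these factors and studies convergence at small amplitude, for a regular and stable linear part with at least one finite eigenvalue. If the linear part is impulse free, the expansion grouped by decay rate converges for every bounded signal from a linear generator, without eigenvalue separation. For multi-sine probing, the ungrouped expansion converges for all couplings if and only if the linear part is impulse free and one of two conditions holds. Either the frequencies are commensurate, or the real parts of the eigenvalues are nonresonant and the nonzero integer combinations of the frequencies are at worst exponentially small. Otherwise, for almost all unstructured couplings, output matrices, signal coefficients and initial states, it diverges at every nonzero amplitude and every time. The grouped expansion also justifies harmonic estimation from separated non-uniform samples, for almost every choice of frequencies.

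**Index Terms:** Descriptor system, networked dynamic system, quadratic-bilinear model, small divisor, Volterra series.

## I. Introduction

Interactions in an NDS are often identified by injecting a known signal and separating the measured response into modes. A linear network has finitely many of them. With quadratic-bilinear time-invariant (QBTI) subsystems there are infinitely many, and any termwise use of the decomposition requires knowledge of its convergence.

Zhou and Li [1, Theorem 1] express every Volterra term of such an NDS as a sum of exponentials with constant coefficients. They assume a regular and impulse free linear part, simple eigenvalues, and no coincidence between a plant eigenvalue and a sum of eigenvalues of the probing signal generation system (PSGS). Convergence is not examined. Moreover, the identity $\lambda+\mathbf i\omega-\mathbf i\omega=\lambda$ is a resonance that their assumptions allow. It creates terms $te^{\lambda t}$, so their transient formula needs a correction (Section V). Their steady-state recursion is unaffected.

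Convergence of Volterra series with each order kept whole is well studied [2]–[4], as are steady-state expansions [2], [5], [6]. Expansions into decaying modes go back to Lyapunov's first method [7], and asymptotic versions for forced equations appear in [8]. Under quasi-periodic forcing, sufficient conditions are known for reducibility [9], [10], spectral expansions [11] and invariant foliations [12]. Divergent steady-state series in a strong damping limit are treated in [13]. To my knowledge, no necessary and sufficient condition was available for the full modal expansion of a forced response.

This paper gives such a condition for a stable linear part under small multi-sine probing (Theorem 2). It involves only the linear part and the frequencies. When it holds, the expansion converges for every coupling, and when it fails, it diverges for almost every unstructured coupling. For a stable and impulse free linear part, Theorem 1 supplies a grouped decomposition that always converges at small amplitude, without the eigenvalue assumption of [1].

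The convergence proofs use classical majorant and normal form techniques. The main new step is necessity. There I use the principle of Ilyashenko [14] and Pérez-Marco [15] that one divergent member of a polynomial family forces generic divergence. The work lies in producing such a member for *every* excluded linear part and frequency vector, with quadratic terms only and no additional states. One construction uses the standard link between Riccati equations and Green's functions; see, e.g., [16].

Section II fixes the model and Section III states the decomposition theorems. Section IV treats estimation, Section V gives examples, and Section VI concludes. The theorems are proved in the appendix.

Throughout, $\mathbb N=\{0,1,\dots\}$, $\mathbf i=\sqrt{-1}$, $e_j$ is the $j$-th unit vector, and $\alpha\cdot\lambda=\sum_i\alpha_i\lambda_i$. The symbol $|\cdot|$ denotes the vector 1-norm and its induced matrix norm. An *exponential polynomial* is a finite sum $\sum c_{\mu,j}t^je^{\mu t}$. It is a *trigonometric polynomial* if only imaginary $\mu$ and $j=0$ occur, and its *mean* is then $c_{0,0}$.

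## II. Problem Formulation and Preliminaries

In [1], QBTI descriptor subsystems exchange internal signals through a connection matrix $\Theta(\theta)$. If the interconnection is well-posed, eliminating these signals gives the lumped model [1, Eq. (7)]

$$
E\dot x=Ax+\varepsilon Bu+\Gamma_x(x\otimes x)+\varepsilon\Gamma_u(x\otimes u),\qquad y=Cx+\varepsilon Du. \tag{1}
$$

All matrices are real. The interaction vector $\theta$ is fixed and suppressed. The probing signal is written as $\varepsilon u$ to display its amplitude, and $u$ is the output of a PSGS $\dot\xi=\Xi\xi$, $u=\Pi\xi$.

**Assumption 1.** The NDS is well-posed and its linear part is regular, that is, $\det(sE-A)\not\equiv0$.

**Assumption 2.** The polynomial $\det(sE-A)$ has degree $n\ge1$. Its roots $\lambda_1,\dots,\lambda_n$, listed with multiplicity, have negative real parts.

Under Assumption 1, complex changes of variables and equations give the Weierstrass form

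$$E=\operatorname{diag}(I_n,N),\qquad A=\operatorname{diag}(J,I),$$

with $J$ in Jordan form and $N$ nilpotent [17]. The linear part is *impulse free* when $N=0$. Let $P$ be the real projector that selects the first $n$ coordinates of this form.

We prescribe $Px(0)=\varepsilon Px^0$. The formal solution $x=\sum_{k\ge1}\varepsilon^kx_k$ is then uniquely determined by

$$
\begin{aligned}
E\dot x_1&=Ax_1+Bu, &Px_1(0)&=Px^0,\\
E\dot x_k&=Ax_k+\Gamma_x\sum_{l=1}^{k-1}x_l\otimes x_{k-l}+\Gamma_u(x_{k-1}\otimes u), &Px_k(0)&=0\quad(k\ge2).
\end{aligned}\tag{2}
$$

**Lemma 1.** Under Assumption 1, for every $\Xi$, each $x_k$ is an exponential polynomial,

$$x_k(t)=\sum_{\mu,j}\psi(k,\mu,j)\,t^je^{\mu t}.$$

Every $\mu$ is a sum of at most $k$ numbers taken from the $\lambda_i$ and the exponents of $u$.

*Proof.* The equation $E\dot x=Ax+t^je^{\mu t}f$ has the particular solution

$$\operatorname*{Res}_{s=\mu}\ \frac{j!\,e^{st}}{(s-\mu)^{j+1}}(sE-A)^{-1}f,$$

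as is seen by applying $E\,d/dt-A$. This is a polynomial times $e^{\mu t}$. A homogeneous solution, whose exponents are among the $\lambda_i$, adjusts the initial value. Now use induction in (2). ◇

The corrected form of the expansion in [1] is thus the *modal series*

$$
y(t)=\varepsilon Du(t)+\sum_{k\ge1}\sum_{\mu,j}\varepsilon^kC\psi(k,\mu,j)\,t^je^{\mu t}. \tag{3}
$$

Suppose that Assumption 2 holds and $u$ is bounded on $t\ge0$. Then all exponents have $\operatorname{Re}\mu\le0$. Undamped terms arise only from products of undamped terms. They have $j=0$, because $(sE-A)^{-1}$ has no imaginary pole. Their sum $x_{k,s}$ is the steady-state term that [1] expresses through generalized transfer function matrices.

We shall also use the following form of the Bernstein–Walsh inequality. It holds because real sets of positive measure are not pluripolar; see [18].

**Lemma 2.** Let $F\subset\mathbb R^M$ be compact with positive Lebesgue measure, and let $F'\subset\mathbb C^M$ be bounded. There is $L\ge1$ such that $\sup_{F'}|Q|\le L^{\deg Q}\sup_F|Q|$ for every complex polynomial $Q$.

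## III. System Output Decomposition

Let $f=\sum c_{\mu,j}t^je^{\mu t}$ be a scalar exponential polynomial that is bounded on $t\ge0$. Write $f^{[a]}$ for its part with $\operatorname{Re}\mu=-a$. For $0<\eta<1$, define a modal norm and a grouped norm by

$$
\|f\|_m=\sum_{\mu,j}\frac{j!\,|c_{\mu,j}|}{(\eta|\operatorname{Re}\mu|)^j},\qquad
\|f\|_g=\|f^{[0]}\|_m+\sum_{a>0}\sup_{t\in\mathbb R}e^{at-\eta a|t|}|f^{[a]}(t)|,
$$

with $0^0=1$. For vectors, the norms of the entries are added. The first norm counts every term separately. The second allows cancellation among transient terms with the same decay rate.

**Theorem 1.** Let Assumptions 1 and 2 hold, let the linear part be impulse free, and let $u$ be any PSGS output bounded on $t\ge0$. For every sufficiently small $\eta$ there is $K$, depending only on $E$, $A$, $\eta$ and the decay rates in $u$, with the following property. If $\varepsilon_0>0$ satisfies

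$$\varepsilon_0K\big(4|\Gamma_x|\,\|x_1\|_g+2|\Gamma_u|\,\|u\|_g\big)\le1, \tag{4}$$

then

$$\sum_{k\ge1}\varepsilon_0^k\|x_k\|_g\le2\varepsilon_0\|x_1\|_g. \tag{5}$$

For $|\varepsilon|\le\varepsilon_0$, a solution of (1) on $t\ge0$ with the prescribed initial value is

$$x=x_s+\sum_{a>0}x^{[a]},\qquad x_s=\sum_k\varepsilon^kx_{k,s},\qquad x^{[a]}=\sum_k\varepsilon^kx_k^{[a]}.$$

The Fourier series of $x_s$ converges absolutely, and $\sum_{a>0}\sup_{t\ge0}e^{(1-\eta)at}|x^{[a]}(t)|<\infty$.

Repeated eigenvalues, Jordan blocks and all resonances are allowed here. Near the origin, the algebraic equations determine the algebraic variables uniquely. For small $\varepsilon$, this is therefore the only solution that stays near the origin.

The remaining question is whether the groups can be split into individual modes, as in (3). Fix distinct positive frequencies $\omega=(\omega_1,\dots,\omega_q)$, $q\ge1$, and let

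$$u(t)=u_0+\sum_{l=1}^q\big(u_{c,l}\cos\omega_lt+u_{s,l}\sin\omega_lt\big). \tag{6}$$

Consider the following conditions.

- **(C0)** All ratios $\omega_l/\omega_{l'}$ are rational.
- **(C1)** $\operatorname{Re}(\alpha\cdot\lambda)\ne\operatorname{Re}\lambda_j$ for every $j$ and every $\alpha\in\mathbb N^n\setminus\{e_j\}$.
- **(C2)** There is $c\in(0,1]$ such that $|\nu\cdot\omega|\ge c^{|\nu|}$ for all $\nu\in\mathbb Z^q$ with $\nu\cdot\omega\ne0$.

Call $(E,A,\omega)$ *admissible* if the linear part is impulse free and either (C0) holds or both (C1) and (C2) hold. Collect the entries of $B,\Gamma_x,\Gamma_u,C,x^0$ and of the coefficient vectors in (6) into a real vector $p$.

**Theorem 2 (main result).** Let Assumptions 1 and 2 hold, and let $u$ have the form (6).

1. If $(E,A,\omega)$ is admissible, then for every $p$ and every sufficiently small $\eta$ there is $R$ such that $\|x_k\|_m\le R^k$ for all $k$. For $|\varepsilon|<1/R$, the modal series (3) converges absolutely and uniformly on $t\ge0$ to the output of the solution $\sum_k\varepsilon^kx_k$ of (1).
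2. If $(E,A,\omega)$ is not admissible, then for Lebesgue almost every $p$,
$$\limsup_{k\to\infty}\ \max_\mu|C\psi(k,\mu,0)|^{1/k}=\infty. \tag{7}$$
For these $p$, the terms of (3) are unbounded for every $\varepsilon\ne0$ and every $t\ge0$.

Both statements also hold if $u_0$ is fixed at zero.

Condition (C2) holds for every Diophantine vector, and hence for almost every $\omega$. Condition (C1) is restrictive, since it forces all $\lambda_i$ to be real and simple. Thus one oscillatory plant mode and two incommensurate tones already cause generic divergence, however strong the damping. For periodic probing, absence of impulse modes is the only requirement.

Part 1 applies to every NDS, whatever its topology. In Part 2 the lumped matrices range over all values, as they do for a single subsystem. A prescribed network structure can lie in the exceptional null set, as a linear network does.

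A formula with constant coefficients, of the kind sought in [1], can be recovered if the exponents are allowed to move with the amplitude. Put $\Omega=\{\nu\cdot\omega:\nu\in\mathbb Z^q\}$.

**Corollary 1.** Let Assumptions 1 and 2 and (C2) hold, let $u$ have the form (6), and let the linear part be impulse free. Suppose that

$$\inf\{|\mathbf i\sigma+\alpha\cdot\lambda-\lambda_j|:\ \sigma\in\Omega,\ 1\le j\le n,\ \alpha\in\mathbb N^n\setminus\{e_j\}\}>0. \tag{8}$$

Then there is an analytic vector function $\lambda(\varepsilon)$ with $\lambda(0)=\lambda$ such that, for small $|\varepsilon|$ and all $t\ge0$,

$$x(t)=\sum_{\alpha\in\mathbb N^n}\sum_{\sigma\in\Omega}\tilde\psi_{\alpha,\sigma}(\varepsilon)\,e^{(\alpha\cdot\lambda(\varepsilon)+\mathbf i\sigma)t},\qquad \sum_{\alpha,\sigma}|\tilde\psi_{\alpha,\sigma}(\varepsilon)|<\infty.$$

Condition (C1) implies (8). Under (C0), condition (C2) is automatic and (8) excludes only exact resonances.

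## IV. Nonparametric Estimation with a Multi-sine Probing Signal

The correlation limits in [1, Theorem 2] are derived by averaging individual modes over uniform samples. By Theorem 2, the series being averaged can diverge. Theorem 1 provides a valid justification, and it also covers non-uniform samples.

Let $0\le t_1<t_2<\cdots$ satisfy $\inf_l(t_{l+1}-t_l)>0$. Let $y_m(t_l)$ be $y(t_l)$ plus noise that has zero mean, is uncorrelated across samples, and has uniformly bounded covariance. Denote by $y_\nu$ the coefficient of $e^{\mathbf i\nu\cdot\omega t}$ in $Cx_s+\varepsilon Du$, and by $\phi_\nu$ the coefficient of $\varepsilon^{|\nu|}$ in $y_\nu$. By [1, Eqs. (18), (19)], $\phi_\nu$ is the sum of the tangential interpolation values of order $|\nu|$ at this frequency.

**Theorem 3.** There is a null set of frequency vectors, depending only on the sampling instants, outside which the following holds. Under the hypotheses of Theorem 1, with $u$ as in (6) and real $|\varepsilon|\le\varepsilon_0$,

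$$\frac1{N_d}\sum_{l=1}^{N_d}e^{-\mathbf i\nu\cdot\omega t_l}\,y_m(t_l)\longrightarrow y_\nu\qquad(N_d\to\infty)$$

in mean square, for every $\nu\in\mathbb Z^q$. If $u_0=0$ and $\nu\neq0$, then

$$|y_\nu-\varepsilon^{|\nu|}\phi_\nu|\le2\varepsilon_0|C|\,\|x_1\|_g\,(|\varepsilon|/\varepsilon_0)^{|\nu|+2}.$$

The last inequality bounds the bias incurred when a measured harmonic is identified with its lowest order contribution, as is done in [1].

## V. Two Examples

**A missing polynomial factor.** Take $\dot x=-x+x^2+\varepsilon\cos t$ with $x^0=0$. Assumptions 1–4 of [1] hold. We have

$$x_1=x_{1,s}-\tfrac12e^{-t},\qquad x_{1,s}=\tfrac12(\cos t+\sin t).$$

The mean of $x_{2,s}$ is $1/4$, and $x_2^{[1]}=-e^{-t}F(t)$ for some primitive $F$ of $x_{1,s}$. The part of the forcing $2x_1x_2$ with decay rate 1 is therefore $-e^{-t}(2\dot FF+x_{2,s})$. Since $\dot FF$ has zero mean, $x_3$ contains the term $-\frac14te^{-t}$. This cannot be written as a finite sum of exponentials with constant coefficients. The corrected series (3) converges for small $\varepsilon$ by Theorem 2.

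**A divergent network.** Connect a bilinear subsystem to a damped oscillator:

$$\dot z=-z+\varepsilon uz,\qquad \ddot y+2\dot y+4y=\theta z,\qquad\theta\ne0.$$

Let $u=1+\cos t+\cos\sqrt2t$ and $z(0)=\varepsilon$, with the oscillator initially at rest. The eigenvalues are $-1$ and $-1\pm\mathbf i\sqrt3$, so Assumptions 1–4 of [1] hold again. Here

$$z=\varepsilon e^{(\varepsilon-1)t}\exp\big(\varepsilon\sin t+\varepsilon\sin(\sqrt2t)/\sqrt2\big).$$

For $\sigma=\nu_1+\sqrt2\nu_2$, the coefficient of $t^0e^{(-1+\mathbf i\sigma)t}$ in (3) is the Taylor series of

$$\frac{\theta\varepsilon\,(-\mathbf i)^{\nu_1+\nu_2}I_{\nu_1}(\varepsilon)\,I_{\nu_2}(\varepsilon/\sqrt2)}{(\varepsilon+\mathbf i\sigma)^2+3},$$

where $I_m$ is the modified Bessel function. Since $I_m(\mathbf is)\ne0$ for real $s$ with $0<|s|<2$, there is a pole at $\varepsilon=\mathbf i(\sqrt3-\sigma)$ whenever $|\sqrt3-\sigma|<2$. These poles accumulate at zero, so (3) diverges for every $\varepsilon\ne0$. The grouped series of Theorem 1 still converges for small $\varepsilon$.

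## VI. Conclusions

For a regular and stable linear part under multi-sine probing, admissibility decides between convergence of the modal series for all couplings at small amplitude and divergence for almost all unstructured couplings. In the impulse free case, grouping by decay rate restores convergence and suffices for harmonic estimation. Two questions are not settled here: the exact criterion within a prescribed network structure, and the criterion for unstable linear parts or for probing signals other than multi-sines.

## Appendix. Proofs of the Technical Results

### Proof of Theorem 1

Let $\mathcal M$ be the set of finite sums of the $\lambda_i$ and the exponents of $u$, including 0. We work in the algebra of exponential polynomials with exponents in $\mathcal M$ that are bounded on $t\ge0$.

Both norms are submultiplicative. For $\|\cdot\|_m$, this follows from $\binom{j+j'}{j}a^j(a')^{j'}\le(a+a')^{j+j'}$. For $\|\cdot\|_g$, the weights multiply, and $\sup|f^{[0]}|\le\|f^{[0]}\|_m$.

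Let $\mathcal Sf$ be the solution of $E\dot x=Ax+f$, $Px(0)=0$. Suppose that $\|\mathcal Sf\|\le K\|f\|$ in one of the two norms. By (2), the partial sums $b_k=\sum_{l\le k}\varepsilon_0^l\|x_l\|$ satisfy

$$b_k\le b_1+K|\Gamma_x|b_{k-1}^2+\varepsilon_0K|\Gamma_u|\,\|u\|\,b_{k-1}. \tag{A1}$$

If (4) holds in that norm, induction gives $b_k\le2b_1$, which is (5).

It remains to bound $\mathcal S$. Since $N=0$, its algebraic part is multiplication by a constant matrix. By back substitution in $J$, its differential part is a finite combination of compositions of the scalar operators

$$\mathcal S_if(t)=\int_0^te^{\lambda_i(t-s)}f(s)\,ds.$$

Put $a_i=-\operatorname{Re}\lambda_i$. Each bounded interval contains only finitely many decay rates $a\in-\operatorname{Re}\mathcal M$. Hence there is $c\in(0,1]$ with $|a-a_i|\ge c(1+a)$ whenever $a\ne a_i$. Take $\eta\le c/2$, and let $f=f^{[a]}$.

If $a=a_i$, then $\mathcal S_if$ has the same decay rate, and

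$$e^{at}|\mathcal S_if(t)|\le\|f\|_g\int_0^{|t|}e^{\eta as}\,ds.$$

Thus $\|\mathcal S_if\|_g\le\|f\|_g/(\eta a_i)$.

If $a\ne a_i$, then $\mathcal S_if=F-F(0)e^{\lambda_it}$, where

$$F(t)=\int_0^\infty e^{\lambda_is}f(t-s)\,ds\quad(a<a_i),\qquad F(t)=-\int_0^\infty e^{-\lambda_is}f(t+s)\,ds\quad(a>a_i).$$

The function $F$ is an exponential polynomial with decay rate $a$. For $a>0$, the inequality $|t\pm s|\le|t|+s$ gives

$$\|F\|_g\le\frac{\|f\|_g}{|a-a_i|-\eta a}\le\frac{\|f\|_g}{c}.$$

For $a=0$, the same bound holds for each Fourier coefficient. Hence $\|\mathcal S_if\|_g\le2\|f\|_g/c$, and $\mathcal S$ is bounded.

By (5), $\sum\varepsilon^kx_k$ and its Cauchy products converge absolutely and uniformly on $t\ge0$. Summing the algebraic rows and the integrated differential rows of (2) shows that the sum solves (1). The other claims follow from (5) and the definition of $\|\cdot\|_g$. ◇

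### Proof of Theorem 2, Part 1, and of Corollary 1

For $t\ge0$ and $a>0$ we have $t^je^{-at}\le j!/(\eta a)^j$. It therefore suffices to prove $\|x_k\|_m\le R^k$. The sum then solves (1) as above.

**Case (C0).** Each bounded set contains only finitely many points of $\mathcal M$. Hence, for some $c\in(0,1]$,

$$|\mu-\lambda_i|\ge c(1+|\operatorname{Re}\mu|)\qquad(\mu\in\mathcal M,\ \mu\ne\lambda_i).$$

Take $\eta\le c/2$ and $f=t^je^{\mu t}$. If $\mu=\lambda_i$, then $\mathcal S_if=t^{j+1}e^{\mu t}/(j+1)$, so $\|\mathcal S_if\|_m=\|f\|_m/(\eta a_i)$. Otherwise

$$\mathcal S_if=\sum_{l=0}^j\frac{(-1)^lj!\,t^{j-l}e^{\mu t}}{(j-l)!\,(\mu-\lambda_i)^{l+1}}-\frac{(-1)^jj!\,e^{\lambda_it}}{(\mu-\lambda_i)^{j+1}}.$$

Since $\eta|\operatorname{Re}\mu|\le|\mu-\lambda_i|/2$, a geometric sum gives $\|\mathcal S_if\|_m\le3\|f\|_m/c$. Now (A1) applies in the modal norm.

**Case (C1) and (C2).** We use only (8) and (C2). By (8), the $\lambda_i$ are distinct, so we may take $E=\operatorname{diag}(I_n,0)$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n,I)$. Since $-\operatorname{Re}(\alpha\cdot\lambda)$ grows linearly in $|\alpha|$, (8) gives $c'>0$ with

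$$|\mathbf i\sigma+\alpha\cdot\lambda-\lambda_j|\ge c'(1+|\alpha|)\qquad(\sigma\in\Omega,\ \alpha\ne e_j). \tag{A2}$$

We seek $W=\sum_{k\ge1}\varepsilon^kW_k(t,w)$ and $\Delta_i=\sum_{k\ge1}\varepsilon^k\Delta_{i,k}(t)$ such that $W(t,w(t))$ solves (1) whenever $\dot w_i=(\lambda_i+\Delta_i)w_i$ for $1\le i\le n$. Here $W_k$ is polynomial in $w$, and all coefficients are trigonometric polynomials in $t$.

Set $W_1=x_{1,s}+\sum_iw_ie_i$ and

$$\mathcal L=E\Big(\partial_t+\sum_i\lambda_iw_i\partial_{w_i}\Big)-A.$$

For $k\ge2$ the requirement is

$$
\begin{aligned}
\mathcal LW_k+\sum_i\Delta_{i,k-1}w_ie_i={}&\Gamma_x\sum_{l=1}^{k-1}W_l\otimes W_{k-l}+\Gamma_u(W_{k-1}\otimes u)\\
&-\sum_{l=2}^{k-1}\sum_i\Delta_{i,k-l}\,w_i\partial_{w_i}EW_l .
\end{aligned}
$$

The operator $\mathcal L$ multiplies $e^{\mathbf i\sigma t}w^\alpha e_j$ by $\mathbf i\sigma+\alpha\cdot\lambda-\lambda_j$ if $j\le n$, and by $-1$ if $j>n$. Assign the terms of the form $f(t)w_je_j$ on the right to $\Delta_{j,k-1}$. Obtain $W_k$ by inverting $\mathcal L$ on the other terms. By induction, $W_k$ contains only monomials $e^{\mathbf i\nu\cdot\omega t}w^\alpha$ with $|\nu|+|\alpha|\le k$, and $\Delta_{i,k}$ only frequencies $\nu\cdot\omega$ with $|\nu|\le k$.

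Let $|\cdot|_*$ be the sum of the moduli of all coefficients. Put $m_1=|W_1|_*$ and

$$m_k=|W_k|_*+\sum_i|w_i\partial_{w_i}EW_k|_*+\sum_i|\Delta_{i,k-1}|_*\qquad(k\ge2).$$

By (A2), there is $K'$ independent of $k$ such that

$$m_k\le K'\Big(\sum_{l=1}^{k-1}m_lm_{k-l}+m_{k-1}+\sum_{l=2}^{k-1}m_lm_{k-l+1}\Big).$$

Thus $\sum_{k\ge2}m_k\varepsilon^{k-1}$ is majorized coefficientwise by the solution of

$$M=K'\big(\varepsilon(m_1+M)^2+\varepsilon(m_1+M)+M^2\big),\qquad M(0)=0.$$

This solution is analytic by the implicit function theorem, so $m_k$ grows at most exponentially.

Write $\Delta_i=\delta_i(\varepsilon)+\dot g_i$, where $g_i=\sum\varepsilon^kg_{i,k}$ has zero mean. Condition (C2) gives $|g_{i,k}|_*\le c^{-k}|\Delta_{i,k}|_*$. Put

$$w_i(t)=w_i^0(\varepsilon)\exp\big((\lambda_i+\delta_i(\varepsilon))t+g_i(t)-g_i(0)\big). \tag{A3}$$

The function $\varepsilon^{-1}W(0,w)$ is analytic for $w$ in any fixed ball and small $\varepsilon$. At $\varepsilon=0$, its first $n$ entries equal $w$ plus a constant. Hence there is an analytic $w^0(\varepsilon)$ with $PW(0,w^0)=\varepsilon Px^0$. By uniqueness in (2), the coefficient of $\varepsilon^k$ in $W(t,w(t))$ is $x_k$.

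We have $\|t^je^{\lambda_it}/j!\|_m=(\eta a_i)^{-j}$. So the coefficients $w_{i,k}$ of $\varepsilon^k$ in (A3) satisfy $\sum_k\rho^k\|w_{i,k}\|_m\le L$ for some $\rho>0$ and $L\ge1$. After decreasing $\rho$, submultiplicativity gives

$$\sum_k\rho^k\|x_k\|_m\le\sum_k(\rho L)^k|W_k|_*<\infty.$$

This proves Part 1. For Corollary 1, substitute (A3) into $W$ without expanding $e^{\delta_it}$, and set $\lambda_i(\varepsilon)=\lambda_i+\delta_i(\varepsilon)$. The same majorant gives absolute summability. ◇

### Proof of Theorem 2, Part 2

An exponent in $x_k$ satisfies $|e^{\mu t}|\ge e^{-kt\max_ia_i}$ for $t\geq0$. So (7) implies that the terms of (3) are unbounded.

Suppose that (7) fails on a set of positive measure. We show that $(E,A,\omega)$ is admissible. All test signals below have $u_0=0$.

**Step 1. Passage to complex parameters.** By (2), $\psi(k,\mu,0)$ is a polynomial in $p$ of degree at most $3k-1$. For some integer $R$, the compact set

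$$\{p:\ |p|\le R,\ |C\psi(k,\mu,0)|\le R^k\text{ for all }k,\mu\}$$

has positive measure. Lemma 2 gives an exponential bound on every bounded set of complex $p$. Taking $C$ with a single unit entry bounds each entry of $\psi(k,\mu,0)$.

For any exponential polynomial $f$, put

$$f^\flat=\sum_\mu c_{\mu,0}e^{\mu t},\qquad|f|_0=\sum_\mu|c_{\mu,0}|.$$

The map $f\mapsto f^\flat$ is an algebra homomorphism, and $|\cdot|_0$ is a submultiplicative seminorm. The number of exponents in $x_k$ grows polynomially in $k$. Therefore

$$|x_k|_0\le R^k\quad\text{uniformly on each bounded set of complex }p, \tag{A4}$$

with $R$ depending on the set.

Consider formal power series in finitely many variables whose coefficients are exponential polynomials. Call such a series *tame* if, for some $R$, each coefficient of total degree $d$ has $|\cdot|_0\le R^{d+1}$. By majorization, tameness is preserved by:

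- sums, products, $\varepsilon\partial_\varepsilon$ and extraction of coefficients;
- $\exp(\cdot)$ and $\log(1+\cdot)$ applied to series without constant term;
- substitution of convergent scalar series without constant term for the variables.

Fix complex $B$, $\Gamma_x$ and $u$, and let $\Gamma_u=\beta\Gamma$ with a fixed matrix $\Gamma$ and a scalar variable $\beta$. Regard the initial value as a variable independent of $\varepsilon$. The $k$-th term of the formal solution is homogeneous of degree $k$ in $\varepsilon$ and the initial value, and polynomial in $\beta$. By (A4) and Cauchy's formula on the unit polydisc, *the formal solution is tame in all these variables*. It stays tame if the initial value is replaced by a convergent series in $\varepsilon$ and further variables $w$, without constant term.

As complex couplings are now allowed, we may specify test systems in Weierstrass coordinates, on an invariant subspace of $J$ or $N$. They use one input channel, and the remaining state coordinates stay zero.

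**Step 2. The linear part is impulse free.** If $N\ne0$, choose vectors with $Nf_2=f_1\ne0$ and $Nf_1=0$. Consider the state $z_1f_1+z_2f_2$ with forcing $-\varepsilon(u+z_1u)f_2$. The equations become

$$z_1=\dot z_2,\qquad z_2=\varepsilon u+\varepsilon uz_1.$$

For $u=e^{\mathbf i\omega_1t}$, the coefficient of $\varepsilon^k$ in $z_2$ is $(k-1)!\,(\mathbf i\omega_1)^{k-1}e^{\mathbf ik\omega_1t}$. This contradicts (A4).

If (C0) holds, the proof is complete. Assume from now on that it fails.

**Step 3. A Riccati test equation.** Let $\lambda$ denote any one of the eigenvalues, and let $v$ be a complex signal of the form (6) with zero mean. There are unique series $X=\sum_{k\ge1}\varepsilon^kX_k$ and $G=\sum_{k\ge0}\varepsilon^kG_k$, with trigonometric polynomial coefficients, such that

$$\dot X=\lambda X+X^2+\varepsilon v,\qquad-\dot G=(\lambda+2X)G+1. \tag{A5}$$

In particular, $G_0=-1/\lambda$. On trigonometric polynomials, $(\pm d/dt-\lambda)^{-1}$ has norm at most $1/|\operatorname{Re}\lambda|$ for $|\cdot|_0$. So $X$ is tame by the argument in (A1), and $G$ is tame by a geometric series.

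Write $2X=\delta(\varepsilon)+\dot g$, where $g$ is a formal series whose coefficients are trigonometric polynomials of zero mean. Put

$$h=\exp\big((\lambda+\delta)t+g(t)-g(0)\big).$$

Then $\dot h=(\lambda+2X)h$ and $\frac d{dt}(hG)=-h$. Hence

$$z=X+\frac{wh}{1+whG}=X+\sum_{m\ge1}w^mh^m(-G)^{m-1} \tag{A6}$$

formally solves $\dot z=\lambda z+z^2+\varepsilon v$.

Its initial value $X(0)+w/(1+wG(0))$ is a convergent series without constant term. Formal solutions are unique, by induction on the degree in $(\varepsilon,w)$. So Step 1 shows that $z$ is tame. Its $w$-coefficient $h$ is tame, and so is $e^{-\lambda t}h^\flat=e^{g-g(0)}$. Taking the logarithm and removing the mean, we conclude that **$g$ is tame**.

**Step 4. Condition (C1) holds.** Relabel the frequencies so that $\omega_1/\omega_2$ is irrational. Suppose that (C1) fails. After relabeling the eigenvalues, we obtain a relation

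$$\operatorname{Re}\lambda_*=\operatorname{Re}\Lambda,\qquad\Lambda=\sum_{i=1}^r\alpha_i\lambda_i,\qquad\alpha_i\ge1,$$

in one of two situations.

- Two eigenvalues $\lambda_1,\lambda_*$, counted with multiplicity, have equal real parts. Take $r=\alpha_1=1$. On a two-dimensional invariant subspace, $J$ acts as $\dot z_1=\lambda_1z_1$, $\dot z_*=\lambda_*z_*+\chi z_1$, with $\chi\in\{0,1\}$.
- All real parts are distinct. Then $J$ is diagonal and $|\alpha|\ge2$. By stability, $\lambda_*$ is not among $\lambda_1,\dots,\lambda_r$. Set $\chi=0$.

Let $U=\cos\omega_1t+b\cos\omega_2t$, and apply Step 3 to $\lambda_1$ and $v=\dot U$. With $d_l=\omega_l^2/(\omega_l^2+\lambda_1^2)$, (A5) gives

$$X_1(0)=d_1+bd_2,\qquad\delta(\varepsilon)=-\lambda_1^{-1}(d_1+b^2d_2)\,\varepsilon^2+O(\varepsilon^3).$$

Fix $b>0$ so small that $d_1+bd_2$ and $d_1+b^2d_2$ are nonzero. With $\zeta=\sum_{i=2}^rz_i$, consider the QBTI system

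$$
\begin{aligned}
\dot z_1&=\lambda_1z_1+z_1^2+\varepsilon v,\\
\dot z_i&=\lambda_iz_i+z_i\zeta\qquad(2\le i\le r),\\
\dot z_*&=\lambda_*z_*+\beta\varepsilon vz_*+\chi z_1+(z_1+\zeta)^2.
\end{aligned}
$$

Take $z_*(0)=0$, take $z_1$ from (A6) with $w=w_1$, and take

$$z_i=\frac{w_ie^{\lambda_it}}{T},\qquad T=1-\sum_{l=2}^r\frac{w_le^{\lambda_lt}}{\lambda_l}.$$

By Step 1, $z_*$ is tame in $(\varepsilon,w,\beta)$.

We have $\zeta=-\frac d{dt}\log T$. If $r\ge2$, the coefficient of $w_2^{\alpha_2}\cdots w_r^{\alpha_r}$ in $\zeta$ is therefore $c_0e^{(\Lambda-\alpha_1\lambda_1)t}$ with $c_0\ne0$. In all cases, the coefficient of $w^\alpha$ in $\chi z_1+(z_1+\zeta)^2$ is $e^{(\Lambda+\alpha_1\delta)t}\Psi$, where $\Psi=e^{\alpha_1(g-g(0))}Q$ and

$$
Q=\begin{cases}
\chi+2X,&r=1,\ \alpha_1=1,\\
(\alpha_1-1)(-G)^{\alpha_1-2}+2X(-G)^{\alpha_1-1},&r=1,\ \alpha_1\ge2,\\
2c_0(-G)^{\alpha_1-1},&r\ge2.
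\end{cases}
$$

The series $\Psi$ is tame. For small $\varepsilon$ it thus defines a continuous function $\Psi(\varphi;\varepsilon)$ on the torus $\mathbb T^2$, with $\varphi=(\omega_1t,\omega_2t)$. Since $X_1(0)\ne0$ and $G_0\ne0$, the analytic function $\Psi(0;\varepsilon)$ is not identically zero.

Let $Z$ be the coefficient of $w^\alpha$ in $e^{-\beta\varepsilon U}z_*$. It is tame, and

$$\dot Z=\lambda_*Z+e^{(\Lambda+\alpha_1\delta)t}\,\Psi e^{-\beta\varepsilon U}.$$

For $\nu\in\mathbb Z^2$, let $S_\nu(\varepsilon,\beta)$ be the $\nu$-th Fourier coefficient of $\Psi e^{-\beta\varepsilon U}$. Put $\mu_\nu=\Lambda+\mathbf i(\nu_1\omega_1+\nu_2\omega_2)$, and let $Z_\nu(t)$ be the series of polynomials multiplying $e^{\mu_\nu t}$ in $Z$. The $\mu_\nu$ are distinct, so

$$\dot Z_\nu+(\mu_\nu-\lambda_*)Z_\nu=S_\nu e^{\alpha_1\delta t}.$$

If $\mu_\nu\ne\lambda_*$, the operator on the left is bijective on polynomials. Thus $Z_\nu=S_\nu e^{\alpha_1\delta t}/(\mu_\nu-\lambda_*+\alpha_1\delta)$ as a formal series, and

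$$\big(\mu_\nu-\lambda_*+\alpha_1\delta(\varepsilon)\big)Z_\nu(0)=S_\nu(\varepsilon,\beta). \tag{A7}$$

By tameness, every series in (A7) converges on a bidisc $|\varepsilon|,|\beta|<\rho$ that is *independent of $\nu$*. Decrease $\rho$ so that $\Psi$ converges there and $\Psi(0;\varepsilon)\ne0$ for $0<|\varepsilon|<\rho$.

The numbers $\mu_\nu-\lambda_*$ are dense in the imaginary axis. The function $\delta$ is nonconstant, so it maps the disc onto a neighborhood of 0. Hence there are $\nu$ with $\mu_\nu\ne\lambda_*$ and $\varepsilon_*$ with $0<|\varepsilon_*|<\rho$ at which the first factor in (A7) vanishes. It follows that

$$\int_{\mathbb T^2}\Psi(\varphi;\varepsilon_*)\,e^{-\mathbf i\nu\cdot\varphi}\,e^{\tau(\cos\varphi_1+b\cos\varphi_2)}\,d\varphi=0$$

for all small $\tau=-\beta\varepsilon_*$. The integral is entire in $\tau$, so it vanishes for every $\tau$.

As $\tau\to+\infty$, the normalized weights $e^{\tau(\cos\varphi_1+b\cos\varphi_2)}$ concentrate at their unique maximum $\varphi=0$. This gives $\Psi(0;\varepsilon_*)=0$, a contradiction.

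**Step 5. Condition (C2) holds.** By (C1), all eigenvalues are real. Choose one and write it as $\lambda=-2\kappa$, with $\kappa>0$. Relabel so that $\omega_1,\dots,\omega_d$ is a maximal rationally independent set of frequencies. Fix any signs, put $\sigma_l=\pm\omega_l$, and apply Step 3 to

$$v=\sum_{l=1}^de^{\mathbf i\sigma_lt}.$$

The frequencies of $X_k$ are $\nu\cdot\sigma$ with $\nu\in\mathbb N^d$ and $|\nu|=k$. None is zero, so $\delta=0$.

The series $Y=\varepsilon\partial_\varepsilon X$ satisfies $\dot Y=(\lambda+2X)Y+\varepsilon v$. By (A5), $\frac d{dt}(GY)=\varepsilon vG-Y$. Hence

$$\varepsilon vG=\frac d{dt}\Big(GY+\tfrac12\varepsilon\partial_\varepsilon g\Big).$$

The series in parentheses is tame. So the coefficient $\gamma_\nu$ of $\varepsilon^{|\nu|}e^{\mathbf i\nu\cdot\sigma t}$ in $\varepsilon vG$ satisfies, for some $R$,

$$|\gamma_\nu|\le|\nu\cdot\sigma|\,R^{|\nu|}\qquad(\nu\in\mathbb N^d\setminus\{0\}). \tag{A8}$$

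We now bound $\gamma_\nu$ from below. For small $\varepsilon$, the series $X$ and $G$ converge uniformly, solve (A5), and satisfy $|X|<\kappa/2$. Put $V=X-\kappa$. Then $\dot V=V^2-\kappa^2+\varepsilon v$, which gives

$$\mathcal H:=-\partial_t^2+\kappa^2-\varepsilon v=(-\partial_t+V)(\partial_t+V).$$

Since $\operatorname{Re}V<-\kappa/2$, both factors can be inverted on bounded continuous functions. Composing the inverses shows that $\mathcal H^{-1}$ has the continuous kernel

$$\mathcal K(t,t')=\int_{\max(t,t')}^\infty\exp\Big(\int_t^sV+\int_{t'}^sV\Big)\,ds.$$

The diagonal $\mathcal K(t,t)$ is the unique bounded solution of the second equation in (A5). It therefore equals $G(t)$.

On the other hand, $\mathcal H^{-1}=\sum_{m\ge0}\varepsilon^m(\mathcal Rv)^m\mathcal R$. Here $\mathcal R$ is convolution with $e^{-\kappa|t|}/(2\kappa)$, whose Fourier multiplier is $(s^2+\kappa^2)^{-1}$. For small $\varepsilon$, the corresponding series of continuous kernels converges uniformly. Comparing diagonals gives

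$$G_m(t)=\sum_{l_1,\dots,l_m=1}^d\frac{e^{\mathbf is_mt}}{2\pi}\int_{\mathbb R}\prod_{j=0}^m\frac1{(s+s_j)^2+\kappa^2}\,ds,$$

where $s_0=0$ and $s_j=\sigma_{l_1}+\dots+\sigma_{l_j}$. Consequently

$$\gamma_\nu=\sum\frac1{2\pi}\int_{\mathbb R}\prod_{j=0}^{|\nu|-1}\frac1{(s+s_j)^2+\kappa^2}\,ds,$$

summed over all sequences in which each index $l$ occurs $\nu_l$ times. *Every summand is positive.*

Suppose that $|\nu\cdot\sigma|\le1$, and put $L=\max(1,\omega_1,\dots,\omega_d)$. Build one sequence as follows. While steps of both signs remain, take a step whose sign is opposite to that of the current partial sum, or any step if that sum is zero. Afterwards the partial sums move monotonically to $\nu\cdot\sigma$. Thus $|s_j|\le L$ for all $j$. Keeping only this sequence and $0\le s\le1$ gives

$$\gamma_\nu\ge\frac1{2\pi}\big((L+1)^2+\kappa^2\big)^{-|\nu|}.$$

With (A8), this yields $|\nu\cdot\sigma|\ge c^{|\nu|}$ for some $c\in(0,1]$. The inequality is trivial when $|\nu\cdot\sigma|>1$. There are finitely many choices of signs, so (C2) holds for $(\omega_1,\dots,\omega_d)$.

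Finally, there is a positive integer $M$ such that every $M\omega_l$ is an integer combination of $\omega_1,\dots,\omega_d$. For $\nu\in\mathbb Z^q$, the number $M\nu\cdot\omega$ is then such a combination, with coefficients of size $O(|\nu|)$. Hence (C2) holds for $\omega$, and $(E,A,\omega)$ is admissible. ◇

### Proof of Theorem 3

We use Weyl's metric argument [19]. Put $A_m(s)=m^{-1}\sum_{l\le m}e^{\mathbf ist_l}$. On a bounded interval $I$, separation of the samples gives

$$\int_I|A_m|^2\,ds\le\frac{|I|}m+\frac1{m^2}\sum_{l\ne l'}\frac2{|t_l-t_{l'}|}=O\Big(\frac{\log m}m\Big).$$

This is summable along $m=j^2$, so $A_{j^2}(s)\to0$ for almost every $s$. For $j^2\le m<(j+1)^2$ we have $|A_m-A_{j^2}|=O(1/j)$. Hence $A_m(s)\to0$ almost everywhere.

For almost every $\omega$, it follows that $A_m(\nu\cdot\omega)\to0$ for all $\nu\ne0$ simultaneously. Such an $\omega$ is rationally independent, since $A_m(0)=1$.

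By Theorem 1, the steady-state coefficients are absolutely summable. Dominated convergence shows that the steady-state part of the average tends to $y_\nu$. The transient tends to zero, and so does its average. The averaged noise has mean square $O(1/N_d)$.

If $u_0=0$, the frequency $\nu\cdot\omega$ occurs in $x_{k,s}$ only when $k-|\nu|$ is even and nonnegative. Therefore

$$|y_\nu-\varepsilon^{|\nu|}\phi_\nu|\le|C|\sum_{k\ge|\nu|+2}|\varepsilon|^k\|x_k\|_g,$$

and (5) gives the stated bound. ◇
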